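\documentclass{amsart}
\usepackage[left=2.5cm, right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{{\mathbb{R}}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]

\title{P1-KAN: universal approximation from interpolation and a change of variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We give a short, self-contained proof of Warin's universal approximation theorems for the P1-KAN, with and without adaptation of the lattice.
A change of variable in one integral, together with piecewise linear interpolation, shows that the absolute values and the cosines of affine functions have the same closed linear span.
This space contains the hat functions and is stable under multiplication, so it contains the multilinear interpolants of every continuous function.
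The proof uses no density theorem for perceptrons, no form of the Weierstrass or Stone--Weierstrass theorem, no duality and no Fourier inversion.
\end{abstract}
\maketitle

\section{Introduction}
Kolmogorov-Arnold networks (KANs) \cite{liu} are modelled on the representation \cite{kolmogorov} of a continuous function on $[0,1]^n$ as
\[
 f(x)=\sum_{i=1}^{2n+1}\psi_i\Big(\sum_{j=1}^n\Phi_{i,j}(x_j)\Big).
\]
They allow any width and depth, and they take the univariate functions in a trainable family. In the P1-KAN of Warin \cite{warin}, these functions are piecewise linear with $P$ meshes, and each layer computes the box on which the next one is discretized. The main theorem of \cite{warin} says that, when the vertices are trainable, these networks are dense in $C^0([0,1]^n)$ for every fixed number $L\ge1$ of hidden layers and every fixed $P\ge2$. A second theorem treats regular lattices, with $P$ allowed to grow.

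The proof in \cite{warin} writes a ReLU perceptron with one hidden layer as a P1-KAN, and quotes \cite{hsw90} for the density of such perceptrons. The more recent work \cite{ismailov} proceeds in the same way for general shallow KANs, starting from \cite{leshno}. All the analysis is in the quoted result, and it cannot be avoided, because the main theorem of \cite{warin} implies that result in turn (Remark \ref{rem:converse}).

Many proofs of the density of perceptrons are known; see the surveys \cite{pinkus99,mukherjee}. The one in \cite{cybenko} combines the Hahn--Banach and Riesz theorems with the injectivity of the Fourier transform, and \cite{lyons} gives a calculus argument that can replace the last of these. The one in \cite{leshno} reduces the problem to the density of polynomials. The shortest that we know goes back to \cite{hsw89}, following the cosine networks of \cite{gallant}, and is presented in \cite{telgarsky}. It applies the Stone--Weierstrass theorem to sums of cosines, or of exponentials, of affine functions, and then approximates each term in one variable. Direct separation arguments are given in \cite{monico,sung}. For the present purpose, these proofs have one of two drawbacks:
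\begin{itemize}
 \item Those that reach one hidden layer rest on another substantial theorem of density or uniqueness.
 \item The separation arguments use three hidden layers \cite{monico} or two \cite{sung}, so they miss the case $L=1$.
\end{itemize}

We show that the Stone--Weierstrass theorem can be removed from the proof of \cite{hsw89}, at the price of one change of variable. In dimension one, density is immediate by interpolation with hat functions. In dimension $n$, interpolation requires products of hat functions, and the only difficulty is to multiply. Now a hat function is a combination of three absolute values, an absolute value is a superposition of cosines by homogeneity, and a product of cosines is a sum of cosines. This is the whole argument.

Each ingredient is classical. Cosines are used for their product formula in \cite{hsw89}. The reduction of uniform approximation to the function $|u|$, through polygonal interpolation, is due to Lebesgue \cite{lebesgue}, and Lerch and Volterra expanded polygonal functions in trigonometric series (see \cite{pinkus00}). The integral \eqref{eq:scaling} below is a standard device for computing absolute moments \cite{bahr}. Closures of network classes are studied as algebras, on noncompact domains, in \cite{nuland}. The passage from a perceptron to a P1-KAN is that of \cite{warin}, and we prove it again for completeness. Our contribution is the way these facts are combined in Proposition \ref{prop:dense}, which we have not found in the literature.

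We first recall the networks, and then prove both theorems.

\section{The P1-KAN Networks}
Throughout, $Q=[0,1]^n$, and $\|\cdot\|$ is the sup norm on $C^0(Q)$. A box is a product of compact intervals of positive length. The definitions in the next two subsections are those of \cite{warin}.

\subsection{The P1-KAN Layers}
A layer with $d_0$ inputs and $d_1$ outputs receives a box $G=G_1\times\dots\times G_{d_0}$ and a point $x\in G$. Each interval $G_j$ is cut into $P$ meshes, in one of two ways:
\begin{itemize}
 \item Without adaptation, the meshes have equal lengths. This is the regular lattice.
 \item With adaptation, their lengths are proportional to $e^{y_{1,j}},\dots,e^{y_{P,j}}$, where the $y_{p,j}$ are free real parameters. Every subdivision of $G_j$ into $P$ meshes is obtained, by taking for $y_{p,j}$ the logarithms of the lengths.
\end{itemize}
For $1\le k\le d_1$ and $1\le j\le d_0$, the layer has a continuous function $\Phi_{k,j}:G_j\to\R$ that is affine on each mesh, and whose values at the vertices are free parameters. It returns the point $x'$ and the set $G'=G'_1\times\dots\times G'_{d_1}$ given by
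\begin{equation}\label{eq:layer}
 x'_k=\sum_{j=1}^{d_0}\Phi_{k,j}(x_j),\qquad
 G'_k=\Big[\sum_{j=1}^{d_0}\min_{G_j}\Phi_{k,j},\ \sum_{j=1}^{d_0}\max_{G_j}\Phi_{k,j}\Big].
\end{equation}
Note that the subdivision of $G_j$ is shared by all the outputs $k$.

\subsection{The Global P1-KAN Network}
A network with $L\ge1$ hidden layers of $N$ neurons is a composition of layers numbered $0,\dots,L$, with successive dimensions $n,N,\dots,N,1$. Layer $0$ receives $(x,Q)$, and the value of the network at $x$ is the number returned by layer $L$. We write $\mathcal N^{L,N,P}_n$ for the set of functions obtained with $P$ meshes in every layer. This set is denoted $\mathcal N^{L,N,P{\bf 1}_{L+1}}_n$ in \cite{warin}.

\subsection{Convergence theorems}
\subsubsection{Interpolation and products of hat functions}
The hat function is
\begin{equation}\label{eq:hat}
 \Psi(u)=\max(1-|u|,0)=\tfrac12|u+1|-|u|+\tfrac12|u-1|.
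\end{equation}
For a box $B=\prod_{j=1}^d[\alpha_j,\beta_j]$ and an integer $m\ge1$, put $h_j=(\beta_j-\alpha_j)/m$ and $z^p=(\alpha_j+p_jh_j)_{1\le j\le d}$. The multilinear interpolant of $g:B\to\R$ is
\begin{equation}\label{eq:interp}
 \Pi^B_m g(x)=\sum_{p\in\{0,\dots,m\}^d} g(z^p)\prod_{j=1}^d\Psi\Big(\frac{x_j-z^p_j}{h_j}\Big).
\end{equation}

\begin{Proposition}\label{prop:interp}
If $g$ is continuous on $B$, then $\Pi^B_m g\to g$ uniformly on $B$ as $m\to\infty$.
\end{Proposition}
\begin{proof}
Since $\Psi\ge0$ and $\sum_{q=0}^m\Psi(s-q)=1$ for $s\in[0,m]$, the number $\Pi^B_m g(x)$ is a weighted average of the values $g(z^p)$. Only vertices with $|x_j-z^p_j|<h_j$ for all $j$ have a nonzero weight, and $g$ is uniformly continuous.
\end{proof}

\begin{Proposition}\label{prop:dense}
The finite sums $\sum_i c_i|a_i|$, with $c_i\in\R$ and $a_i:Q\to\R$ affine, are dense in $C^0(Q)$.
\end{Proposition}
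\begin{proof}
Consider the two closed subspaces of $C^0(Q)$
\[
 V=\overline{\operatorname{span}}\,\{|a| : a\text{ affine}\},\qquad
 W=\overline{\operatorname{span}}\,\{\cos a : a\text{ affine}\}.
\]
We first show that $V=W$. Let $a$ be affine, and choose $M>\|a\|$.

By \eqref{eq:hat}, $V$ contains $\Psi\circ b$ for every affine $b$. It therefore contains $(\Pi^{[-M,M]}_m\cos)\circ a$, which tends to $\cos a$ by Proposition \ref{prop:interp}. Hence $W\subset V$.

Conversely, the change of variable $s=t|a(x)|$ gives
\begin{equation}\label{eq:scaling}
 \int_0^\infty\frac{1-\cos(t\,a(x))}{t^2}\,dt=\gamma\,|a(x)|,
 \qquad \gamma=\int_0^\infty\frac{1-\cos s}{s^2}\,ds\in(0,\infty),
\end{equation}
the case $a(x)=0$ being trivial. The integrand on the left lies between $0$ and $\min(M^2,2/t^2)$, so the integral over $[1/R,R]$ differs from $\gamma|a(x)|$ by at most $(M^2+2)/R$. On $[1/R,R]\times Q$ the integrand is uniformly continuous, so its Riemann sums in $t$ converge uniformly in $x$. These sums belong to $W$, as $1=\cos 0$. Hence $|a|\in W$, and $V=W$.

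Since $2\cos a\cos b=\cos(a+b)+\cos(a-b)$, the span of the cosines is stable under multiplication, and so is its closure $V$. For $f\in C^0(Q)$, every hat factor in the expression \eqref{eq:interp} of $\Pi^Q_m f$ belongs to $V$. Therefore $\Pi^Q_m f\in V$, and $f\in V$ by Proposition \ref{prop:interp}.
\end{proof}

\begin{Remark}
The inclusion $W\subset V$ and the product formula are also needed in the proof by Stone--Weierstrass. The saving is that theorem itself. Its usual proof approximates the square root by polynomials, deduces that a closed algebra is stable under maxima and minima, and ends with two covering arguments. Here absolute values are needed only for affine functions, for which \eqref{eq:scaling} suffices, even without the value of $\gamma$. Moreover the weights in \eqref{eq:interp} vanish away from their vertex, so there is no concentration estimate to prove, as there would be with the kernels of Bernstein or Fej\'er.
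\end{Remark}

\subsubsection{Universal approximation theorems}
The next two statements are Theorems 2.1 and 2.2 of \cite{warin}. In both, the approximant is a single network; no linear combination of networks is taken.

\begin{Theorem}\label{theo:adapt}
Fix $n\ge1$, $L\ge1$ and $P\ge2$. With adaptation, $\bigcup_{N\ge1}\mathcal N^{L,N,P}_n$ is dense in $C^0([0,1]^n)$ for the sup norm.
\end{Theorem}
\begin{proof}
By Proposition \ref{prop:dense}, it is enough to realize a sum $g=\sum_{i=1}^Nc_i|a_i|$, where $a_i(x)=b_i+\sum_jw_{i,j}x_j$. Since $1=|x_1|+|1-x_1|$ on $Q$, we may assume that no $a_i$ is constant. The intervals $J_i=a_i(Q)$ then have positive length.

Give layers $0,\dots,L-1$ regular lattices. In layer $0$, take $\Phi_{i,j}(t)=w_{i,j}t+b_i/n$. As the coordinates $x_j$ vary independently, \eqref{eq:layer} returns the point $(a_1(x),\dots,a_N(x))$ and the box $J_1\times\dots\times J_N$. In layers $1,\dots,L-1$, take $\Phi_{k,j}(t)=t$ if $k=j$ and $\Phi_{k,j}=0$ otherwise. This changes neither the point nor the box.

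In layer $L$, cut each $J_i$ into $P$ meshes, with a vertex at $0$ whenever $0$ is interior to $J_i$. This is possible because $P\ge2$. Then $\Phi_{1,i}(t)=c_i|t|$ is affine on each mesh, and with this choice the network computes $g$.
\end{proof}

\begin{Theorem}\label{theo:regular}
Fix $n\ge1$ and $L\ge1$. Without adaptation, $\bigcup_{N\ge1,\,P\ge2}\mathcal N^{L,N,P}_n$ is dense in $C^0([0,1]^n)$ for the sup norm.
\end{Theorem}
\begin{proof}
Take $g$ and layers $0,\dots,L-1$ as above. In layer $L$, use the regular lattice and $\Phi_{1,i}=c_i\,\Pi^{J_i}_P|\cdot|$. By Proposition \ref{prop:interp}, these networks converge uniformly to $g$ as $P\to\infty$.
\end{proof}

\begin{Remark}\label{rem:converse}
Theorem \ref{theo:adapt}, for $L=1$ and any one value of $P$, implies Proposition \ref{prop:dense}. Indeed, given $f\in C^0(Q)$, put $T(x)=(\operatorname{dist}(2Px_j,2\mathbb Z))_{1\le j\le n}$, and take a network $g$ with $\|f\circ T-g\|<\epsilon$. In each direction $j$, some mesh of layer $0$ has length at least $1/P$, and so contains an interval $[\frac{k_j}{2P},\frac{k_j+1}{2P}]$ with $k_j$ an integer. On the product $Q'$ of these intervals, layer $0$ is affine. The functions of layer $1$ are linear combinations of translates of $|\cdot|$, so $g$ has the form $\sum_ic_i|a_i|$ on $Q'$. As $T$ is an affine bijection from $Q'$ onto $Q$, the function $g\circ(T|_{Q'})^{-1}$ has the same form and is within $\epsilon$ of $f$.

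Since $|u|=\max(u,0)+\max(-u,0)$, every proof of Theorem \ref{theo:adapt} thus also proves the density of ReLU perceptrons with one hidden layer.
\end{Remark}

\section{Conclusion}
Both universal approximation theorems for the P1-KAN follow from the convergence of interpolation by hat functions, one change of variable and the product formula for cosines. The proof covers every dimension, every depth $L\ge1$ and, with adaptation, every $P\ge2$. Like the original theorems, it is qualitative, and we claim no bound on the number of neurons.

\end{document}
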